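\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Nonparametric identification of spillovers\\ from one noisy measurement of the network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spillover effects are usually estimated from reported networks that omit some links and invent others. Hardy, Heath, Lee and McCormick (2019) describe such data by a mixture model, and prove that it is identified when outcomes are normal, their means are linear in degree, and the distribution of true degrees is given. We show that randomization can replace all three assumptions. With one noisy report on each link, the experiment identifies both error rates, the true degree distribution, and the outcome distribution for each exposure and degree. Outcomes may be arbitrary, and in particular binary. We give a necessary and sufficient condition on the design for this to hold whenever a spillover is present. When the number of treated subjects is fixed the condition fails, and we find the identified set exactly. Finally, we construct an estimator that converges at rate $N^{-1/2}$ from just two sparse networks of size $N$ treated with different probabilities.
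\end{abstract}

\section{Introduction}

A treatment given to one person often reaches others. Deworming protects untreated schoolchildren (Miguel and Kremer, 2004), and information about loans and insurance passes between neighbors (Banerjee et al., 2013; Cai et al., 2015). Measuring these effects requires knowing who influences whom. Surveys miss some of the relevant links and record others that transmit nothing, at rates the researcher seldom knows.

Hardy, Heath, Lee and McCormick (2019), henceforth HHLM, suppose that each true link is missed with probability $p$ and each non-link is reported with probability $q$. A subject's outcome then follows a mixture over her true exposure and true degree. Their Proposition 1 shows that the regression coefficients of this mixture are identified when indirect exposure has an effect. It assumes normal outcomes with a common variance, means that are linear in degree, a degree distribution supplied by the researcher, and that only the first treated peer matters. They regard the model as unidentified for binary outcomes, which excludes the leading case of technology adoption.

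In this paper we keep their model of link errors and leave the outcome distributions and the degree distribution unrestricted. We also let the outcome respond to the first $K$ treated peers, for any given $K$. Our main result, Proposition~\ref{main}, determines exactly which designs treating at least $2K$ peers identify this model, error rates included. The condition involves only the possible numbers of treated subjects, and two consecutive numbers are enough. Independent assignment, the design that HHLM simulate, therefore identifies the model. If true degrees are not very large, two numbers suffice even when they are far apart (Proposition~\ref{two}).

When the number treated is fixed, $q$ is still identified, and the identified set is a curve indexed by $p$ (Proposition~\ref{one}). Either the mean degree or a standard outcome family reduces the curve to a point, and linearity is never needed. With the degree prior of HHLM, no assumption on the outcome family is needed (Proposition~\ref{prior}). Proposition~\ref{rate} gives an estimator for large sparse networks.

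Two bodies of work are closely related. The first corrects spillover estimates for link errors, usually with additional measurements. Zhang (2020) obtains nonparametric identification from two network proxies, assuming bounded degrees and that one proxy makes only one type of error. Li et al.\ (2021) allow both types, but need the rates to be known or estimated from three replicates by the method of Chang et al.\ (2022), who also show that one noisy network alone does not determine even its true density. Lewbel et al.\ (2025) study a linear model and recover the rates from two measures, or from both reports on an undirected link. Other approaches use a validation sample (Chao et al., 2023), information on degrees (Marray, 2024), parametric network and outcome models (Weinstein and Nevo, 2025), or a low-rank network (Hayes and Levin, 2026). Several of these papers allow errors or outcome interactions that we exclude. To our knowledge, no earlier result identifies two unknown error rates and unrestricted outcome and degree distributions from one report per link, or characterizes the designs that do so.

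The second body of work supplies ideas that we use. Exogenous variation has long served to identify misclassification rates (Hui and Walter, 1980; Mahajan, 2006; Lewbel, 2007; Hu, 2008). Here the variation comes from the treatments of other subjects. Designs that vary the treated share are studied by Hudgens and Halloran (2008) and Baird et al.\ (2018). Our estimator reweights to other treatment probabilities, as in Tchetgen Tchetgen and VanderWeele (2012), and interpolates a polynomial in that probability, as in Cortez et al.\ (2022).

Section~\ref{model} sets out the model, Section~\ref{ident} gives the identification results, and Section~\ref{est} treats estimation. Section~\ref{disc} concludes. Proofs are in the appendices.

We use the following notation. Fix one of $N$ subjects and call the other $n=N-1$ her peers. The vectors $G,\wt G,t\in\{0,1\}^n$ record which peers truly influence her, which are reported to, and which are treated. Write $|g|=\sum_jg_j$. Her degree is $D=|G|$, of which $A=t\cdot G$ links are treated and $B=D-A$ are untreated. The counts $\wt D,\wt A,\wt B$ are defined in the same way from $\wt G$. We write $a\wedge K=\min(a,K)$ and set $0^0=1$. Primes always mark a second parameter value.

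\section{Spillovers in experiments with misreported links}\label{model}

\subsection{Exposure, errors and design}

The subject's own treatment is observed without error, so we condition on it and study one treatment arm at a time. We make three assumptions.
\begin{enumerate}
\item \emph{Exposure.} For a known integer $K\ge1$, there are potential outcomes $Y(0),\dots,Y(K)$ in an arbitrary measurable space, and $Y=Y(A\wedge K)$.
\item \emph{Errors.} Given $G$ and the potential outcomes, the $\wt G_j$ are independent. Each equals one with probability $1-p$ if $G_j=1$ and with probability $q$ if $G_j=0$. Here $p,q\in[0,1]$ and $p+q\ne1$.\footnote{If $p+q=1$, the reports are independent of the true network and the outcome, so they carry no information.}
\item \emph{Design.} Treatments are independent of $G$, $\wt G$ and the potential outcomes. Given the \emph{count} $m=|t|$, all assignments $t$ are equally likely.
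\end{enumerate}
The joint distribution of $G$ and the potential outcomes is unrestricted. With $K=1$, the two arms give the four exposure conditions of Aronow and Samii (2017) used in the proposition of HHLM. Larger $K$ covers threshold models, and covers every function of the number of treated links if degrees are at most $K$.

Let $M$ be the set of counts with positive probability. It is $\{0,\dots,n\}$ under independent assignment, a single number under complete randomization, and a short list in a randomized saturation design.

\subsection{Latent variable model}

Let $\pi$ be the distribution of $D$, let $w(d)=\pi(d)/\binom nd$, and let $F_{l,d}$ be the distribution of $Y(l)$ given $D=d$. The unknown parameter is $\theta=(p,q,\pi,F)$. Given $m$, $G$ and the potential outcomes, $A$ is hypergeometric. For an event $E$ in the outcome space we therefore have
\begin{equation}\label{latent}
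\Lambda_m(a,b,E)\equiv P(A=a,B=b,Y\in E\mid m)=\binom ma\binom{n-m}b w(a+b)\,F_{a\wedge K,a+b}(E).
\end{equation}
Let $H_m(\cdot\mid a)$ be the distribution of the sum of independent $\mathrm{Bin}(a,1-p)$ and $\mathrm{Bin}(m-a,q)$ variables. The distribution of the observed $(\wt A,\wt B,Y)$ given $m$ is the mixture
\begin{equation}\label{mix}
P_m(\tilde a,\tilde b,E)=\sum_{a,b}H_m(\tilde a\mid a)\,H_{n-m}(\tilde b\mid b)\,\Lambda_m(a,b,E).
\end{equation}
It can be learned from comparable experiments on many networks.

Two parameter values are \emph{equivalent} if they give the same $P_m$ for every $m\in M$. They \emph{agree} if they have the same $p$, $q$ and $\pi$, and the same $F_{l,d}$ for every value $(l,d)$ of $(A\wedge K,D)$ that has positive probability. The remaining $F_{l,d}$ could not be learned even from the true network. The model is \emph{identified at} $\theta$ if every equivalent value agrees with $\theta$. In that case every average treatment effect that \eqref{latent} would identify is identified from the noisy reports.

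The equations \eqref{mix} can be inverted once $p$ and $q$ are known (Lemma~\ref{basic} in Appendix~\ref{appA}). It is therefore enough to identify these two rates from one arm and from a subset of $M$. The other arm and the other counts then follow.\footnote{Our negative results do not come from reducing the data to $P_m$. Suppose that subjects draw their influencers and potential outcomes independently of one another, with influencers uniform given degree and potential outcomes. Then the $P_m$ of the two arms determine the distribution of the entire data set.}

\section{Identification}\label{ident}

The error rates are revealed by the subjects who respond to a peer's treatment. If treating peer $j$ changes a subject's outcome, then $j$ is a true link, and is reported with probability $1-p$. If also $K=1$, then no other treated peer is a true link, so each of them is reported with probability $q$. We cannot tell which subjects respond. The question is whether the design offers enough comparisons to isolate them in distribution.

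Say that $\theta$ has a \emph{spillover at} $(a,b)$, where $0\le a<K$ and $1\le b\le n-a$, if
\[
\pi(a+b)>0\quad\text{and}\quad F_{a,a+b}\ne F_{a+1,a+b}.
\]
That is, treating one more link matters for subjects with $a$ treated and $b$ untreated links. The spillover is \emph{visible at} $m$ if $b\le n-m$, so that enough peers are untreated. A visible spillover plays the role of the assumption in HHLM that indirect exposure has an effect.

\subsection{Designs that identify the model}

Let $m_0=\min M$. Form a graph on $\{0,1,\dots,n-m_0\}$ by joining $x$ and $y$ whenever $m_0+|x-y|\in M$. Call $M$ \emph{connected} if this graph is connected.

\begin{prop}\label{main}
Suppose $2K\le m_0\le n-1$.
\begin{enumerate}
\item[(a)] If $M$ is connected, the model is identified at every $\theta$ with a spillover visible at $m_0$.
\item[(b)] If $M$ is not connected, there is a $\theta$ with binary outcomes and a spillover visible at $m_0$ at which none of $p$, $\pi$ and $F$ is identified.
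\item[(c)] If $\theta$ has no spillover visible at $m_0$ and $(p,q)\neq(0,0)$, the model is not identified at $\theta$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{pfmain}.\end{proof}

Thus, under a connected design, a model with link errors is identified if and only if it has a visible spillover. The usual normalization $p+q<1$ is not required.

A design containing $m_0$ and $m_0+1$ is connected. A design with one count is not, and neither is one whose differences have a common divisor greater than one. Fine and Wilf (1965) proved that a sequence of length at least $h_1+h_2-1$ with coprime periods $h_1$ and $h_2$ is constant. Hence $\{m_0,m_0+h_1,m_0+h_2\}$ is connected if $h_1,h_2$ are coprime and $n-m_0\ge h_1+h_2-2$. Applying part (a) to the counts $\{2,3\}$ settles the setting of HHLM.

\begin{cor}
Let $K=1$ and $N\ge4$, and treat subjects independently with a common probability in $(0,1)$. Suppose that in one arm $\pi(d)>0$ and $F_{0,d}\ne F_{1,d}$ for some $1\le d\le N-3$. Then $p$, $q$, the degree distribution, and the outcome distributions for every attainable degree in all four exposure conditions are identified.
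\end{cor}

Saturation designs often use two counts that are far apart. Such a design is not connected, but it can fail only through spillovers on subjects with very many links.

\begin{prop}\label{two}
Suppose $M$ contains $m_1<m_2$ with $m_1\ge K-1$ and $m_2\ge2K$, and $\theta$ has a spillover visible at $m_2$. Then at most $m_2-m_1$ parameter values, up to agreement, are equivalent to $\theta$. If every spillover of $\theta$ visible at $m_1$ is also visible at $m_2$, the model is identified at $\theta$.
\end{prop}
\begin{proof}See Appendix~\ref{pftwo}.\end{proof}

The last condition holds if $D\le n-m_2$ almost surely. It concerns only the true parameter, and competing values remain unrestricted. For $K=1$ we may take $m_1=0$, so pure control networks and one treated count suffice.

\subsection{Characterizing the identified set under a single count}

Now let $M=\{m\}$. For $p'\in[0,1-q)$, let $\Lambda^{p'}$ be the unique array of signed measures that solves \eqref{mix} when the rates are taken to be $(p',q)$. Call a family of distributions \emph{mixture-free} if it contains no finite mixture, with positive weights, of two or more of its distinct members.

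\begin{prop}\label{one}
Let $M=\{m\}$ with $2K\le m\le n-1$, and let $\theta$ have a spillover visible at $m$.
\begin{enumerate}
\item[(a)] Every equivalent $\theta'$ has $q'=q$. The bound $2K$ is sharp: for each $1\le m\le\min(2K-1,n-1)$, this conclusion fails for some $\theta$ with a visible spillover.
\item[(b)] Suppose $p+q<1$. Up to agreement, the equivalent values $\theta'$ correspond one to one, through $p'$, to the points of
\[
\{p'\in[0,1-q):\Lambda^{p'}\ge0\}.
\]
This set is an interval $[0,\bar p]$ with $p\le\bar p<1-q$.
\item[(c)] The model is identified at $\theta$ if either (i) the mean degree is known, or (ii) all the $F_{l,d}$ are required to lie in a given mixture-free family.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{pfone}.\end{proof}

The values $p'<p$ arise by deleting true links at random and absorbing their influence into the outcome distributions. This changes treatment effects. For example, let $K=1$, $D\equiv2$, $Y(l)=l$, $p>0$ and $m\le n-2$, so that the indirect effect is one. A subject who keeps a single link, which is untreated, has a deleted treated link with probability $m/(n-1)$. In the equivalent model, the average indirect effect among subjects with positive degree is therefore below one.

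The normal family with free mean and variance is mixture-free, because a finite normal mixture determines its components and weights (Teicher, 1963). So are the Poisson family and the binomial family with a fixed number $L\ge2$ of trials. In both, the first two factorial moments of a mixture determine the variance of the mixed parameter, which must vanish if the mixture lies in the family. Normality alone thus gives identification, without linearity, a common variance or a known degree distribution. Part (c) also covers the five-question test score in the application of HHLM, to which their proposition does not apply.

\subsection{A given prior on the true counts}

HHLM give $A$ and $B$ independent beta-binomial priors. In general these are not of the form \eqref{latent}, so we treat them separately. The next result allows any given prior.

\begin{prop}\label{prior}
Let $2K\le m\le n-1$, and replace \eqref{latent} by $\Lambda_m(a,b,E)=\rho(a,b)F_{a\wedge K,a+b}(E)$ for a known distribution $\rho$. Suppose $\rho(a,b)>0$ and $F_{a,a+b}\ne F_{a+1,a+b}$ for some $a<K$ and $1\le b\le n-m$. Among parameter values with $p+q<1$, the distribution $P_m$ determines $p$, $q$, and $F_{a\wedge K,a+b}$ for every $(a,b)$ with $\rho(a,b)>0$.
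\end{prop}
\begin{proof}See Appendix~\ref{pfprior}.\end{proof}

HHLM use only the distribution of $Y$ given the reported counts. We also use the distribution of those counts, which is in the same data set. This cannot be avoided once $F$ is unrestricted. If links are independent with a known common probability, $K=1$ and $q=0$, then the distribution of $Y$ given the reported counts depends only on $(\wt A\wedge1,\wt D)$. It is then fitted exactly by a model with $p=0$.

\section{Estimation}\label{est}

The results above hold for fixed $N$. We now show that, for $K=1$, the information persists in large sparse networks, and that two such networks are enough.

For each $N$, take two directed networks of size $N$ with fixed links and fixed, uniformly bounded, real potential outcomes. In-degrees $D_i$ are at most a known constant $\bar d\ge1$, and the squared out-degrees sum to $O(N)$. Set $Y_i(1)=Y_i(0)$ when $D_i=0$. Subjects are treated independently, with probability $s_1$ in the first network and $s_2$ in the second, where $0<s_1<s_2<1$. Link errors are independent across ordered pairs and independent of treatment. Their rates are $p$ and $q=\lambda/N$, where $p$ and $\lambda\ge0$ are fixed and unknown, and $p\le p_{\max}$ for a known $p_{\max}<1$. The networks are comparable, in the sense that in both
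\begin{equation}\label{comp}
\frac1N\sum_i\ind\{D_i=d\}=\pi(d)+O(N^{-1/2}),\qquad
\frac1N\sum_i\ind\{D_i=d\}Y_i(l)=\nu_l(d)+O(N^{-1/2}).
\end{equation}
The mean outcome under exposure $l$, among subjects who have an influencer, is $\mu_l=\sum_{d\ge1}\nu_l(d)/(1-\pi(0))$. Define
\[
U(x)=\sum_d\nu_1(d)x^d,\qquad V(x)=\sum_d\bigl(\nu_0(d)-\nu_1(d)\bigr)x^d,
\]
and note that $V(0)=0$.

Let $I_i$ be the indicator that subject $i$ is in the arm under study, divided by the probability of that event. In the network treated with probability $s$, compute
\[
\wh\Phi_s(z,v)=\frac1N\sum_iI_iY_i\Bigl(\frac{z-v}s\Bigr)^{\wt A_i}\Bigl(\frac v{1-s}\Bigr)^{\wt B_i}
\]
for $z$ and $v$ on the grid $\{0,1/\bar d,\dots,1\}$. We show in Appendix~\ref{appB} that this estimates
\begin{equation}\label{phi}
\Phi_s(z,v)=\exp\{\lambda(z-1)\}\Bigl[U\bigl(p+(1-p)z\bigr)+V\bigl(p(1-s)+(1-p)v\bigr)\Bigr].
\end{equation}
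The polynomials $Q_s(v)=\Phi_s(1,v)$ do not involve $\lambda$, and they are translates of each other:
\[
Q_{s_1}(v)=Q_{s_2}\bigl(v+\xi(p)\bigr),\qquad \xi(p)=\frac{p(s_2-s_1)}{1-p}.
\]
This suggests the following steps. All polynomials have degree at most $\bar d$, and $\|\cdot\|$ is the Euclidean norm of the coefficients.
\begin{enumerate}
\item Let $\wh Q_s$ interpolate $\wh\Phi_s(1,\cdot)$ on the grid. Choose $\wh p\in[0,p_{\max}]$ to minimize $\|\wh Q_{s_2}(\cdot+\xi(\wh p))-\wh Q_{s_1}\|$.
\item Write $\wh Q_{s_1}(v)$ as a constant plus $\wh V(\wh p(1-s_1)+(1-\wh p)v)$, with $\wh V(0)=0$.
\item Regress $\wh\Phi_{s_1}(0,v)-\wh\Phi_{s_1}(0,0)$ on $\wh Q_{s_1}(v)-\wh Q_{s_1}(0)$ over the grid, without an intercept. Let $\wh\lambda$ be minus the logarithm of the slope, or zero if this is undefined.
\item Let $\wh U$ take the value $\exp\{\wh\lambda(1-z)\}\wh\Phi_{s_1}(z,0)-\wh V(\wh p(1-s_1))$ at $\wh p+(1-\wh p)z$, for each grid point $z$. Read off $\wh\nu_0$ and $\wh\nu_1$ from $\wh U$ and $\wh V$. Repeat this step with $Y_i\equiv1$ and $\wh V=0$ to obtain $\wh\pi$.
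\end{enumerate}

\begin{prop}\label{rate}
Under the assumptions of this section, if $\nu_0\ne\nu_1$, then $\wh p$, $\wh\lambda$, $\wh\pi$, $\wh\nu_0$, $\wh\nu_1$ and the resulting estimates of $\mu_0$ and $\mu_1$ all have error $O_P(N^{-1/2})$.
\end{prop}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

Using the same $\wh p$ and $\wh\lambda$ in steps 2 and 4 for the other arm gives the remaining two exposure means at the same rate.

\section{Discussion}\label{disc}

The two kinds of link error are identified by different features of an experiment. The exposure mapping reveals the rate of false links, and variation in the number treated reveals the rate of missing links. A researcher who can survey the network only once can therefore dispense with outcome and degree models by varying the treated share across networks. Our results still rely on independent errors with constant rates, and on comparable networks across counts. The rate of convergence is proved only for $K=1$ and bounded in-degrees, and its constant may be large when spillovers are weak or the two treatment probabilities are close.

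\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.

Baird, S., Bohren, J. A., McIntosh, C. and \"Ozler, B. (2018). Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics} 100, 844--860.

Banerjee, A., Chandrasekhar, A. G., Duflo, E. and Jackson, M. O. (2013). The diffusion of microfinance. \emph{Science} 341, 1236498.

Cai, J., de Janvry, A. and Sadoulet, E. (2015). Social networks and the decision to insure. \emph{American Economic Journal: Applied Economics} 7(2), 81--108.

Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. \emph{Journal of the American Statistical Association} 117, 361--374.

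Chao, A., Spiegelman, D., Buchanan, A. and Forastiere, L. (2023). Estimation and inference for causal spillover effects in egocentric-network randomized trials in the presence of network membership misclassification. arXiv:2310.02151.

Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. \emph{Advances in Neural Information Processing Systems} 35.

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. \emph{Proceedings of the American Mathematical Society} 16, 109--114.

Hardy, M., Heath, R. M., Lee, W. and McCormick, T. H. (2019). Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics} 144, 27--61.

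Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103, 832--842.

Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics} 36, 167--171.

Lewbel, A. (2007). Estimation of average treatment effects with misclassification. \emph{Econometrica} 75, 537--551.

Lewbel, A., Qu, X. and Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

Li, W., Sussman, D. L. and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. arXiv:2105.04518.

Mahajan, A. (2006). Identification and estimation of regression models with misclassification. \emph{Econometrica} 74, 631--665.

Marray, K. (2024). Estimating spillovers from sampled connections. arXiv:2410.17154.

Miguel, E. and Kremer, M. (2004). Worms: Identifying impacts on education and health in the presence of treatment externalities. \emph{Econometrica} 72, 159--217.

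Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Statistical Methods in Medical Research} 21, 55--75.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 34, 1265--1269.

Weinstein, B. and Nevo, D. (2025). Bayesian estimation of causal effects using proxies of a latent interference network. arXiv:2505.08395.

Zhang, L. (2020). Spillovers of program benefits with mismeasured networks. arXiv:2009.09614v1. Later versions are titled \emph{Spillovers of program benefits with missing network links}.
\par}

\appendix
\section{Proofs of Identification}\label{appA}

\subsection{Preliminary lemmas}

Put $\kappa=1-p-q$, $e=(1-q,q)$ and $f=(p,1-p)$. The vectors $e$ and $f$ are the distributions of the report on a non-link and on a link. They form a basis of $\mathbb R^2$ because $\kappa\ne0$. For an assignment $t$ and an event $E$, define
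\begin{equation}\label{tensor}
T_t(g,E)=w(|g|)\,F_{(t\cdot g)\wedge K,|g|}(E),\qquad
O_t(E)=\sum_{g\in\{0,1\}^n}T_t(g,E)\bigotimes_{j=1}^n\bigl((1-g_j)e+g_jf\bigr).
\end{equation}
These are the joint distributions of $(G,Y)$ and of $(\wt G,Y)$ given $t$ in the \emph{uniform version} of the model, in which $G$ is uniform given $D$ and the potential outcomes. The numbers $T_t(g,E)$ are the coordinates of the tensor $O_t(E)$ in the product basis built from $(e,f)$. We call the elements of a product basis \emph{words}, and call position $j$ treated if $t_j=1$.

A tensor is \emph{symmetric} if it is invariant under all permutations of the $n$ positions. For any basis of $\mathbb R^2$, this holds exactly when the coordinate of a word depends only on how often each letter occurs in it.

\begin{lemma}\label{basic}
Let $|t|=m$.
(a) $P_m=P'_m$ if and only if $O_t=O'_t$.
(b) Equivalent parameter values with the same $(p,q)$ agree.
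(c) If $m\ge K$, then $\theta$ has a spillover visible at $m$ if and only if $O_t(E)$ is not symmetric for some $E$.
\end{lemma}
\begin{proof}
The tensor $O_t(E)$ is invariant under permutations that preserve $t$. Its entries over report vectors with counts $(\tilde a,\tilde b)$ are therefore equal, and by \eqref{mix} they sum to $P_m(\tilde a,\tilde b,E)$. This proves (a).

Coordinates in a basis are unique, so $O_t$ and $(p,q)$ determine $T_t$. Taking $E$ to be the whole space gives $w$, and division gives each $F_{l,d}$ that occurs. This proves (b). The same argument shows that the linear map in \eqref{mix} is invertible.

For (c), symmetry fails exactly when, for some $d$, the measure $w(d)F_{a\wedge K,d}$ differs at two consecutive values $a$ and $a+1$ in the range from $\max(0,d-n+m)$ to $\min(d,m)$. Since $m\ge K$, this is the same as a spillover at $(a,d-a)$ with $d-a\le n-m$.
\end{proof}

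\begin{lemma}\label{q}
If $m\ge2K$, $P_m=P_m'$ and $\theta$ has a spillover visible at $m$, then $q=q'$.
\end{lemma}
\begin{proof}
Suppose $q\ne q'$, so that $(e,e')$ is a basis. Fix $E$ and $t$ with $|t|=m$. Write $O_t(E)=S+R$, where $S$ is the symmetric tensor with $(e,f)$-coordinates $w(|g|)F_{K,|g|}(E)$. By \eqref{tensor}, $R$ is a combination of words with the letter $e$ in at least $m-K+1$ treated positions. Write $O_t(E)=S'+R'$ in the same way under $\theta'$.

Now expand in the basis $(e,e')$. Say that a word has type $(a,b)$ if $e'$ occupies $a$ treated and $b$ untreated positions. Then $R$ is supported on $a\le K-1$, and $R'$ is supported on $a\ge m-K+1$. The tensor $R-R'=S'-S$ is symmetric, so its coordinate at type $(a,b)$ is a function $\sigma(a+b)$.

This coordinate vanishes for $K\le a\le m-K$ and $0\le b\le n-m$. The first range is nonempty because $m\ge2K$, so $\sigma(x)=0$ for $K\le x\le n-K$. If $a\le K-1$, the coordinate of $R$ is $\sigma(a+b)$, and $a+b\le n-K$. If $a\ge K$, it is zero. In both cases it equals $\sigma(a+b)\ind\{a+b<K\}$. Hence $R$ is symmetric, and so is $O_t(E)$. As $E$ was arbitrary, this contradicts Lemma~\ref{basic}(c).
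\end{proof}

When $q=q'$, put $c=1-\kappa/\kappa'=(p-p')/\kappa'$. Given $\theta$, this number determines $p'$, and it vanishes only if $p'=p$. Direct calculation gives
\begin{equation}\label{change}
f=(1-c)f'+ce .
\end{equation}

\begin{lemma}\label{thin}
If $q=q'$, then $O_t=O'_t$ if and only if $T'_t=T^c_t$, where
\[
T^c_t(g,E)=(1-c)^{|g|}\sum_{u\ge g}c^{|u|-|g|}\,T_t(u,E)
\]
and the sum is over $u\in\{0,1\}^n$ with $u_j\ge g_j$ for all $j$.
\end{lemma}
\begin{proof}
Substitute \eqref{change} in \eqref{tensor} and compare coordinates in the basis $(e,f')$.
\end{proof}

For a sequence $\delta_0,\dots,\delta_r$ and $b+k\le r$, define $Z_k(b)=\sum_{x=0}^k\binom kxc^x\delta_{b+x}$. Vandermonde's identity gives, for $b+k+h\le r$,
\begin{equation}\label{vand}
Z_{k+h}(b)-Z_k(b)=\sum_{y=0}^k\binom kyc^y\bigl[Z_h(b+y)-\delta_{b+y}\bigr].
\end{equation}

\begin{lemma}\label{key}
Let $\theta$ and $\theta'$ be equivalent with $q=q'$. Let $m\in M$ with $m\ge K-1$, put $r=n-m$, and suppose $\theta$ has a spillover visible at $m$. There are $a<K$ and a nonzero sequence $\delta_0,\dots,\delta_r$, depending only on $\theta$ and $m$, with these properties: $\delta_0=0$; $\theta$ has a spillover at $(a,b)$ whenever $\delta_b\ne0$; and for every $h\ge1$ with $m+h\in M$,
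\begin{equation}\label{rec}
Z_h(b)=\delta_b\qquad(0\le b\le r-h).
\end{equation}
\end{lemma}
\begin{proof}
Let $a$ be the largest first coordinate of a spillover visible at $m$. Then $a\le K-1\le m$. Put $\delta_0=0$ and
\[
\delta_b=w(a+b)\bigl[F_{a,a+b}(E)-F_{a+1,a+b}(E)\bigr]\qquad(1\le b\le r),
\]
with $E$ chosen so that $\delta\ne0$.

Take $t$ with $|t|=m$, and obtain $t^+$ by also treating a set $J$ of $h$ further peers. Let $\ell$ be the linear functional on $\mathbb R^2$ with $\ell(e)=1$ and $\ell(f')=0$. By \eqref{change}, $\ell(f)=c$. Apply $\ell$ in every position of $J$ to $O_t(E)-O_{t^+}(E)$.

In the expansion under $\theta'$, only words with no link in $J$ survive. For these $T'_t=T'_{t^+}$, so the result is zero. Now expand under $\theta$, and take the coordinate of a word that has $a$ treated and $b\le r-h$ untreated links outside $J$. Grouping by the number $x$ of links in $J$ gives
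\[
\sum_{x=1}^h\binom hxc^x\,w(a+b+x)\bigl[F_{a,a+b+x}(E)-F_{(a+x)\wedge K,a+b+x}(E)\bigr]=0.
\]
Fix $x$ and put $d=a+b+x$. If $a<l<(a+x)\wedge K$, then $1\le d-l\le r$, so the maximality of $a$ gives $w(d)F_{l,d}=w(d)F_{l+1,d}$. Hence $w(d)F_{(a+x)\wedge K,d}=w(d)F_{a+1,d}$. The last display becomes $\sum_{x=1}^h\binom hxc^x\delta_{b+x}=0$, which is \eqref{rec}.
\end{proof}

\subsection{Proof of Proposition \ref{main}}\label{pfmain}

Put $r=n-m_0$.

\medskip\noindent\emph{Part (a).} Let $\theta'$ be equivalent to $\theta$. Lemma~\ref{q} gives $q'=q$. Take $\delta$ from Lemma~\ref{key} with $m=m_0$, and put
\begin{equation}\label{psi}
\psi_k=Z_k(0)=\sum_{x=0}^k\binom kxc^x\delta_x\qquad(0\le k\le r).
\end{equation}
By \eqref{vand} and \eqref{rec}, $\psi_{k+h}=\psi_k$ whenever $m_0+h\in M$ and $k+h\le r$. So $\psi$ is constant along the edges of the graph. The graph is connected and $\psi_0=0$, so $\psi=0$. If $c\ne0$, the triangular system \eqref{psi} forces $\delta=0$, a contradiction. Hence $p'=p$, and Lemma~\ref{basic}(b) applies.

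\medskip\noindent\emph{Part (b).} Fix any $0\le p'<p$ and $q'=q$ with $p+q<1$, so that $0<c<1$. Let $\psi$ be zero on the component of vertex $0$ and one elsewhere, and solve \eqref{psi} for $\delta$. Then $\delta_0=0$ and $\delta\ne0$. Let $h\ge1$ with $m_0+h\in M$. The left side of \eqref{vand} vanishes at $b=0$ for every $k\le r-h$, so induction on $k$ gives \eqref{rec}. A second use of \eqref{vand} then gives
\begin{equation}\label{same}
Z_{r-h-b}(b)=Z_{r-b}(b)\qquad(0\le b\le r-h),
\end{equation}
which also holds trivially for $h=0$.

Define $\theta$ by $w\equiv2^{-n}$ and $F_{0,b}(\{1\})=\frac12+\varepsilon\delta_b$ for $b\le r$. Define $\theta'$ by
\[
w'(d)=2^{-n}(1-c)^d(1+c)^{n-d},\qquad
F'_{0,b}(\{1\})=\tfrac12+\varepsilon(1+c)^{b-n}Z_{r-b}(b)\quad(b\le r).
\]
Let every other outcome distribution be Bernoulli$(1/2)$. Both values are valid for small $\varepsilon>0$, and $\theta$ has a spillover visible at $m_0$. If $|t|=m_0+h\in M$ and $|g|=b$, then $T^c_t(g,\{0,1\})=w'(b)$ and
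\[
T^c_t(g,\{1\})=\begin{cases}
\frac12w'(b)+\varepsilon2^{-n}(1-c)^bZ_{r-h-b}(b),&t\cdot g=0,\\
\frac12w'(b),&t\cdot g>0.
\end{cases}
\]
By \eqref{same}, $T^c_t=T'_t$, so the two values are equivalent by Lemma~\ref{thin}. They differ in $p$ and $\pi$. At the largest $b$ with $\delta_b\ne0$ we have $Z_{r-b}(b)=\delta_b$ and $b<n$, so they also differ in $F_{0,b}$, which occurs at the count $m_0$.

\medskip\noindent\emph{Part (c).} With no spillover visible at $m_0$, we have $w(d)F_{a\wedge K,d}=w(d)F_{d\wedge K,d}$ whenever $0\le d-a\le r$. Thus, over all $t$ with $|t|\in M$, the measure $T_t(g,\cdot)$ depends only on $|g|$. Then $O_t$ is symmetric and does not depend on $t$. Its entries are nonnegative measures, so they can be written as $w'(|g|)F'_{|g|}$ with each $F'_d$ a distribution. Taking $p'=q'=0$ and $F'_{l,d}=F'_d$ gives an equivalent value that does not agree with $\theta$. \qed

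\subsection{Proof of Proposition \ref{two}}\label{pftwo}

Lemma~\ref{q} at $m_2$ gives $q'=q$ for every equivalent $\theta'$. Apply Lemma~\ref{key} with $m=m_1$ and $h=m_2-m_1$. Some $b$ with $0\le b\le r-h$ has $(\delta_{b+1},\dots,\delta_{b+h})\ne0$. For this $b$, \eqref{rec} says that $c$ is a root of a fixed nonzero polynomial of degree at most $h$. With Lemma~\ref{basic}(b), this proves the first claim.

For the second, let $b^*\ge1$ be the largest index with $\delta_{b^*}\ne0$. The spillover at $(a,b^*)$ is visible at $m_2$, so $b^*\le r-h$. Equation \eqref{rec} at $b=b^*-1$ reads $hc\,\delta_{b^*}=0$. Hence $c=0$. \qed

\subsection{Proof of Proposition \ref{one}}\label{pfone}

Fix $t$ with $|t|=m$.

\medskip\noindent\emph{Part (a).} The first claim is Lemma~\ref{q}. For sharpness, let $1\le m\le\min(2K-1,n-1)$ and $k=m\wedge K$. Take $p=p'<\frac12$ and distinct $q,q'<\frac12$. Under $\theta$, let links be independent with probability $(\frac12-q)/\kappa\in(0,1)$, and do likewise under $\theta'$. In both models the reports have distribution $u^{\otimes n}$, where $u=(\frac12,\frac12)$.

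Let $S$ be the sum of all $(e,e')$-words with exactly $k$ letters $e'$. Split it as $S=R+R'$, where $R'$ collects the words in which all $k$ are in treated positions. Both parts are invariant under permutations that preserve $t$. Both are nonzero, so $R$ is not symmetric.

Words of $R$ have at most $K-1$ treated letters other than $e$. Hence the $(e,f)$-coordinates of $R$ vanish when $t\cdot g\ge K$. Words of $R'$ have $m-k\le K-1$ treated letters other than $e'$. Hence the $(e',f')$-coordinates of $R=S-R'$ equal those of the symmetric tensor $S$ when $t\cdot g\ge K$. In both bases, therefore, the coordinates of $R$ depend only on $((t\cdot g)\wedge K,|g|)$.

Since $w$ and $w'$ are strictly positive, for small $\varepsilon>0$ both models admit Bernoulli outcome distributions with $O_t(\{1\})=\frac12u^{\otimes n}+\varepsilon R$. The two values are equivalent. As this tensor is not symmetric, the argument for Lemma~\ref{basic}(c) gives a spillover at some $(a,b)$ with $a<m$ and $b\le n-m$.

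\medskip\noindent\emph{Part (b).} The mean reported degree is $nq+\kappa\,\E_\theta D$, and $\E_\theta D>0$ because there is a spillover. Since $q'=q$, every equivalent value satisfies
\begin{equation}\label{mean}
\kappa'\,\E_{\theta'}D=\kappa\,\E_\theta D.
\end{equation}
When $\kappa>0$ this gives $\kappa'\ge\kappa\,\E_\theta D/n>0$. So $p'$ is below $1-q$ and bounded away from it.

For $0\le c<1$, the array $T^c_t$ is the joint distribution of $(G^c,Y)$ in the uniform version, where $G^c$ is obtained by deleting each link of $G$ independently with probability $c$. It has three properties:
\begin{enumerate}
\item[(i)] its total mass is one;
\item[(ii)] the total mass of $T^c_t(g,\cdot)$ depends only on $|g|$;
\item[(iii)] $T^c_t(g,\cdot)$ depends only on $((t\cdot g)\wedge K,|g|)$.
\end{enumerate}
The first two hold because $G^c$ is an exchangeable random vector. For $t\cdot g<K$, (iii) follows from invariance under permutations that preserve $t$. For $t\cdot g\ge K$, the event $G^c=g$ forces $Y=Y(K)$, and $P(G^c=g,Y(K)\in E)$ depends only on $|g|$.

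These properties are polynomial identities in $c$, so they hold for all real $c$. An array of signed measures with these properties equals $T'_t$ for some $(\pi',F')$ exactly when it is nonnegative. By Lemma~\ref{thin}, $p'\in[0,1-q)$ therefore belongs to an equivalent value exactly when $T^c_t\ge0$. This is the condition $\Lambda^{p'}\ge0$, because the two arrays differ only by positive binomial factors. The equivalent value is unique up to agreement by Lemma~\ref{basic}(b).

The set of such $p'$ contains $p$. It is closed, because $T^c_t(g,E)$ is continuous in $p'$ and the set is bounded away from $1-q$. If it contains $p'$, then deleting links under $\theta'$ shows that it contains $[0,p']$. It is thus an interval $[0,\bar p]$ as claimed.

\medskip\noindent\emph{Part (c).} Equation \eqref{mean} holds whatever the sign of $\kappa$. If the mean degree is known, it gives $\kappa'=\kappa$ and so $p'=p$.

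Suppose instead that $F$ and $F'$ lie in a mixture-free family. By \eqref{mean}, $\kappa/\kappa'>0$. By Lemma~\ref{basic}(c), $\theta'$ also has a visible spillover. We may therefore exchange the two values if necessary and assume $0\le c<1$. Lemma~\ref{thin} at $g=0$ gives
\[
w'(0)F'_{0,0}=\sum_gc^{|g|}\,w(|g|)\,F_{(t\cdot g)\wedge K,|g|}.
\]
If $c>0$, the visible spillover puts positive weight on two distinct members of the family on the right. This is impossible, since $F'_{0,0}$ is in the family. Hence $c=0$. \qed

\subsection{Proof of Proposition \ref{prior}}\label{pfprior}

Fix $t$ with $|t|=m$. Draw $(A,B)$ from $\rho$ and let $G$ be uniform given these counts. The distribution of $G$ is known. That of $\wt G$ is invariant under permutations that preserve $t$, so $P_m$ determines it. For every peer $j$ and every set $J$ of peers, conditional independence of the reports gives
\[
\E\wt G_j=q+\kappa\,\E G_j,\qquad
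\E\prod_{j\in J}(\wt G_j-\E\wt G_j)=\kappa^{|J|}\,\E\prod_{j\in J}(G_j-\E G_j).
\]

\noindent\emph{Case 1: the $G_j$ are not independent and identically distributed.} Then two of their means differ, or the central moment on the right is nonzero for some $|J|\ge2$. Either fact determines $\kappa$, since $\kappa>0$. The first equation then determines $q$, and hence $p$. Inverting \eqref{mix} gives $\Lambda_m$, and dividing by $\rho$ gives $F$.

\medskip\noindent\emph{Case 2: the $G_j$ are independent and identically distributed.} Then $\Lambda_m$ has the form \eqref{latent} with a known binomial $\pi$, and there is a spillover visible at $m$. Proposition~\ref{one}(c)(i) applies. \qed

\section{Proof of Proposition \ref{rate}}\label{appB}

Fix $s$ and grid points $z,v$, and write $\wh\Phi_s(z,v)=N^{-1}\sum_iW_i$.

\medskip\noindent\emph{The mean.} In the arm under study, $Y_i=Y_i(1)+(Y_i(0)-Y_i(1))\ind\{A_i=0\}$. The weight multiplying $I_iY_i$ is a product of independent factors, one for each peer. A non-link contributes a factor with mean $1-q+qz$, and a link contributes one with mean $p+(1-p)z$. Multiplied by the indicator that the peer is untreated, a link's factor has mean $p(1-s)+(1-p)v$. Since $I_i$ is independent of these and has mean one,
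\[
\E W_i=(1-q+qz)^{n-D_i}\Bigl[Y_i(1)\bigl(p+(1-p)z\bigr)^{D_i}+\bigl(Y_i(0)-Y_i(1)\bigr)\bigl(p(1-s)+(1-p)v\bigr)^{D_i}\Bigr].
\]
The leading factor is $\exp\{\lambda(z-1)\}+O(N^{-1})$, uniformly in $i$. By \eqref{comp} and \eqref{phi}, $\E\wh\Phi_s(z,v)=\Phi_s(z,v)+O(N^{-1/2})$.

\medskip\noindent\emph{The variance.} Let $L=\max\{1/s,1/(1-s)\}$. Then $|W_i|\le CL^{\wt D_i}$ for a constant $C$, and $\E L^{2\wt D_i}\le L^{2\bar d}\exp\{\lambda(L^2-1)\}$. Let $\mathcal S_i$ consist of $i$ together with her true and reported influencers.

Condition on all reports. Then $W_i$ depends only on the treatments in $\mathcal S_i$, so $W_i$ and $W_k$ are conditionally independent unless $\mathcal S_i$ and $\mathcal S_k$ meet. The conditional mean of $W_i$ depends only on the reports about links into $i$, so these means are independent across subjects. It follows that, for $i\ne k$,
\[
|\mathrm{Cov}(W_i,W_k)|\le C^2\,\E\bigl[L^{\wt D_i+\wt D_k}\ind\{\mathcal S_i\cap\mathcal S_k\ne\emptyset\}\bigr]\le C^2\sum_j\gamma_{ij}\gamma_{kj},
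\]
where $\gamma_{ij}=\E[L^{\wt D_i}\ind\{j\in\mathcal S_i\}]$. We have $\gamma_{ij}=O(1)$ if $j=i$ or $j$ truly influences $i$, and $\gamma_{ij}=O(q)$ otherwise. Hence $\sum_i\gamma_{ij}=O(1+o_j)$, where $o_j$ is the out-degree of $j$. Therefore
\[
\mathrm{Var}\Bigl(\sum_iW_i\Bigr)=O(N)+O\Bigl(\sum_j(1+o_j)^2\Bigr)=O(N).
\]
We conclude that $\wh\Phi_s-\Phi_s=O_P(N^{-1/2})$ on the grid. The same holds with $Y_i\equiv1$, in which case $U$ is replaced by $\sum_d\pi(d)x^d$ and $V$ by zero.

\medskip\noindent\emph{The four steps.} Interpolation on the grid is a fixed linear map, so $\|\wh Q_s-Q_s\|=O_P(N^{-1/2})$. The shifts $\xi(p')$ are bounded for $p'\in[0,p_{\max}]$. The criterion in step 1 is therefore within $O_P(N^{-1/2})$, uniformly in $p'$, of
\[
\Gamma(p')=\bigl\|Q_{s_2}(\cdot+\xi(p'))-Q_{s_2}(\cdot+\xi(p))\bigr\|.
\]
As $\Gamma(p)=0$, we obtain $\Gamma(\wh p)=O_P(N^{-1/2})$.

Because $V\ne0$ and $V(0)=0$, the polynomial $Q_{s_2}$ has some degree $d^*\ge1$ and leading coefficient $\beta\ne0$. The coefficient of $v^{d^*-1}$ in the difference above is $d^*\beta(\xi(p')-\xi(p))$. Hence
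\[
\Gamma(p')\ge d^*|\beta|\,(s_2-s_1)\,|p'-p|,
\]
and $\wh p-p=O_P(N^{-1/2})$.

By \eqref{phi}, steps 2--4 return the true values when given $p$ and the exact values of $\Phi_{s_1}$. For step 3 this uses
\[
\Phi_{s_1}(0,v)-\Phi_{s_1}(0,0)=\exp(-\lambda)\bigl[Q_{s_1}(v)-Q_{s_1}(0)\bigr].
\]
These steps are smooth functions of their inputs near the true values. Indeed, $p<1$, the slope in step 3 is positive, and its regressor is nonzero because a nonconstant polynomial of degree at most $\bar d$ cannot be constant on $\bar d+1$ points. All outputs therefore have error $O_P(N^{-1/2})$. Finally, $\nu_0\ne\nu_1$ and bounded outcomes imply $\pi(0)<1$, so the same rate holds for $\mu_0$ and $\mu_1$. \qed

\end{document}
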